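# Gain Estimation of Linear Time-Periodic Systems without Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical frequency response of a lifted linear time-periodic (LTP) system of period $P$ takes at least $P$ experiments with periodic inputs. This paper shows that its largest singular value can be estimated, at every frequency of the grid, from far fewer. The system is stable, and its period and bounds on its order and gain are known. The inputs are power-limited and chosen sequentially, and the outputs are recorded in steady state. Fix the order, the number of channels, the grid and the accuracy. Then $\mathrm{polylog}\,P$ experiments suffice without noise, and $\sqrt P\,\mathrm{polylog}\,P$ suffice under white Gaussian output noise of fixed variance. The latter count is optimal up to the logarithmic factor. By contrast, identifying the frequency response takes $\Omega(P)$ experiments in the worst case, even for first-order systems without noise. So does estimating the gain from noisy data with independent random input samples. The algorithm runs in polynomial time and needs no access to the adjoint system.

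**Index Terms:** Time-varying systems, identification, gain estimation, sample complexity.

## I. Introduction

Linear time-periodic (LTP) models describe rotating machinery, multirate loops and motion near periodic orbits [2]. They can be identified by subspace methods in the time domain [3] or in the frequency domain. Yin, Iannelli and Smith [1] take the second route. They first estimate the frequency response of the time-lifted system, which requires $J\ge Pn_u$ experiments with periodic inputs, where $P$ is the period and $n_u$ is the number of inputs. When a period contains thousands of samples, this is a heavy requirement.

Robust control often needs only the gain of a system, or of its difference from a nominal model. For linear time-invariant (LTI) systems, the gain can be measured by power iterations, because time reversal realizes the adjoint [4]. Multivariable systems need additional channel-by-channel experiments [5], and a lifted LTP system has $Pn_u$ input channels. Tu, Boczar and Recht asked whether measuring a gain can be fundamentally cheaper than identification [6]. They later showed that, for finite impulse response filters, the saving is at most logarithmic in the filter length [7].

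Related obstacles are known in numerical linear algebra. Without the transpose, the norm of a general matrix is not determined by fewer products than it has columns [8]. Randomized methods for compressing rank-structured matrices use the transpose [9], [10], or other information such as prescribed row subspaces [11]. For low-order LTI systems with many noisy outputs, the cost of identification from independent inputs is linear in the output dimension [12].

This paper proves that, for LTP systems of bounded order, gain estimation is much cheaper than identification. The table gives worst-case numbers of experiments under the assumptions of Section II. All parameters other than $P$ are fixed, and the order bound is at least two.

| Task | No noise | Fixed noise variance |
|---|---|---|
| Identify the frequency response in spectral norm | $\Omega(P)$ | $\Omega(P)$ |
| Estimate the gain, i.i.d. Gaussian or binary inputs | not studied | $\Omega(P)$ |
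| Estimate the gain, sequentially designed inputs | $\mathrm{polylog}\,P$ suffice | $\sqrt P$, up to logarithms |

The main idea is to test a candidate gain $\gamma$ with a small ensemble of inputs whose covariance imitates $(\gamma^2\mathrm{Id}-G^\top G)^{-1}$. The ensemble is built on time intervals of doubling length. It has to be correct only on the few directions through which an interval interacts with the rest of the period, and these input directions never have to be found. All errors can be absorbed into a small change of $\gamma$.

Several ingredients are borrowed. They are the rank structure of time-varying systems [13], which also underlies the decomposition in [1], diagonal estimation by random signs [14], the ensemble transform update [15], and the noisy power method [16]. The results concern scaling with $P$. The polynomial dependence on the other parameters has high degree and is not optimized.

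## II. Problem Statement

Consider the system
$$x(t+1)=A_tx(t)+B_tu(t),\qquad y(t)=C_tx(t)+w(t),\tag{1}$$
with $x\in\mathbb R^{n_x}$, $u\in\mathbb R^{n_u}$, $y\in\mathbb R^{n_y}$ and $P$-periodic matrices. Stacking the samples of each period gives the lifted LTI system. Its transfer matrix $G(z)$ has size $Pn_y\times Pn_u$. For an integer $N\ge1$, let
$$\gamma_k=\|G(e^{j\omega_k})\|,\qquad \omega_k=2\pi k/N,\quad k=0,\dots,N-1.$$
Here $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm.

**Given:** $J$ experiments. Each applies an $NP$-periodic input with $\sum_{t=0}^{NP-1}\|u(t)\|^2\le NPn_u$ and records $NP$ samples of the steady-state output. An input may be random and may depend on earlier experiments. Settling time is not counted.

**Assumptions:** 1) the monodromy matrix $\Psi=A_{P-1}\cdots A_0$ has spectral radius below one; 2) the noise entries are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma\ge0$; 3) $\gamma_k\le1$ for all $k$, which is a normalization once some gain bound is known; 4) $P$, $\sigma$ and the order bound $n_x\ge1$ are known.

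**Objective:** estimate all $\gamma_k$ within $\epsilon$ with probability at least $1-\alpha$, where $\epsilon,\alpha\in(0,1/2)$.

No minimality, conditioning of Gramians, stability margin or smoothness in $t$ is assumed.

## III. Frequency Response and Local Probing

Let $U_k,Y_k,W_k$ be the unitary discrete Fourier transforms of the lifted input, output and noise of one experiment. As in [1],
$$Y_k=G(e^{j\omega_k})U_k+W_k.$$
The vectors $U_k$ with $0\le k\le N/2$ can be assigned freely, except that they are real when $\omega_k\in\{0,\pi\}$. The corresponding $W_k$ are independent, and $\gamma_{N-k}=\gamma_k$. The power limit holds if $\|U_k\|^2\le Pn_u$ for every $k$. One experiment therefore gives one noisy matrix-vector product at each frequency.

Let $T=2^h$ be the smallest power of two with $T\ge2P(n_u+n_y)$, and let $n=2n_x$. For $0\le\ell\le h$, split $\{1,\dots,T\}$ into consecutive *intervals of level $\ell$*, each of length $2^\ell$. An interval $I$ of level below $h$ has a sibling $I'$ and a parent $K=I\cup I'$. Its complement is $I^c$. Subscripts select rows and columns.

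**Lemma 1.** *At each frequency, inserting zero rows and columns and separating real and imaginary parts turns $G(e^{j\omega_k})$ into a matrix $G\in\mathbb R^{T\times T}$ with the same norm and zero diagonal. For every interval $I$,*
$$\operatorname{rank}G_{I,I^c}\le n,\qquad \operatorname{rank}G_{I^c,I}\le n.\tag{2}$$

*Proof.* Divide each time step into $n_y$ steps that each read one output, followed by $n_u$ steps that each add one input to the state. The first input step also applies $A_t$. Append idle steps as needed. The steady state at $z=e^{j\omega_k}$ is the unique trajectory whose final state is $z$ times its initial state. No step has both an input and an output, so the diagonal is zero.

If the input vanishes on $I$, the output on $I$ is a linear function of the state at the start of $I$. This bounds the first complex rank by $n_x$.

Suppose that the input is supported on $I$ and drives the zero state at the start of $I$ to the zero state at its end. This imposes at most $n_x$ linear conditions. The trajectory extended by zero is then the steady state, so the output vanishes on $I^c$. This bounds the second complex rank by $n_x$.

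For nonreal $z$, replace each index by two adjacent ones for the real and imaginary parts. This doubles the ranks for intervals of positive level. For singletons, (2) is trivial. ∎

Until Section V, the frequency is fixed and $G$ denotes this real matrix. After rescaling, a *query* $u$ with $\|u\|^2\le T$ returns $Gu+w$. The noise is Gaussian with covariance at most $4\bar\sigma^2\,\mathrm{Id}$, where
$$\bar\sigma^2=\sigma^2(1+n_y/n_u).$$
If $2\bar\sigma>1$, each query is averaged over $\lceil4\bar\sigma^2\rceil$ experiments. The covariance is thus at most $\nu^2\mathrm{Id}$, with $\nu=\min(1,2\bar\sigma)$.

For a sufficiently large absolute constant $C_0$, put
$$q=\lceil C_0\log(nNT/(\epsilon\alpha))\rceil,\qquad\Lambda=3q.$$
Call an event *typical* if, conditionally on everything preceding the random draws it concerns, it fails with probability at most $e^{-q}$. Two standard facts supply such events.

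**(F1)** Let $Z$ be a vector of polynomials of degree at most two in independent uniform signs and Gaussian variables. Hypercontractivity [17, Chs. 9 and 11] and Minkowski's inequality give $(\mathbb E\|Z\|^q)^{1/q}\le(q-1)(\mathbb E\|Z\|^2)^{1/2}$. Hence $\|Z\|\le\Lambda(\mathbb E\|Z\|^2)^{1/2}$ is typical.

**(F2)** Let $E,F\subset\mathbb R^m$ be subspaces of dimension at most $s$, and let $O$ be a Haar orthogonal matrix. With probability at least $1-2\cdot81^se^{-m\delta^2/8}$, all $x\in E$ and $y\in F$ satisfy $|\langle x,Oy\rangle|\le\delta\|x\|\|y\|$. This follows from the spherical cap bound [18, Lemma 2.2] and two $1/4$-nets [19, Sec. 4.4].

Given $U\in\mathbb R^{T\times m}$ and a level $\ell<h$, the algorithm needs the local responses
$$Y_I=G_{II}U_I,\qquad Z_I=G_{II'}U_{I'}$$
for all intervals of that level at once.

**Probe$(\ell,U)$.** For each nonzero column $u$, draw a diagonal matrix $\Sigma$ that equals an independent uniform sign on each interval of level $\ell$. Query $\Sigma u$ scaled to norm $\sqrt T$, undo the scaling, and multiply the answer by $\Sigma$. Average $M$ independent repetitions to obtain the corresponding column of $\hat Y$. Zero columns return zero. Do the same at level $\ell+1$ to obtain $\hat F$, and set $\hat Z=\hat F-\hat Y$. This takes at most $2mM$ queries.

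**Lemma 2.** *Suppose that $\|U\|_F^2\le pT$ and*
$$\|G_{IL}U_L\|_F^2\le\kappa\|G_{IL}\|_F^2\tag{3}$$
*for all distinct intervals $I,L$ of level $\ell$. Let $\Pi$ be an orthogonal projector on $\mathbb R^I$ of rank at most $r$, fixed before the probe. Then each of the bounds*
$$\|\Pi(\hat Y_I-Y_I)\|_F,\ \ \|\Pi(\hat Z_I-Z_I)\|_F\ \le\ \Lambda\sqrt{3(\kappa n+\nu^2pr)/M}\tag{4}$$
*is typical. If $\nu=0$, the columns of $\hat Z_I$ lie in $\operatorname{range}G_{I,I^c}$, for any $U$.*

*Proof.* With signs $s_L$, one repetition at level $\ell$ returns on $I$
$$G_{II}u_I+\sum_{L\ne I}s_Is_LG_{IL}u_L+\frac{\|u\|}{\sqrt T}s_Iw_I.$$
The error terms are centered, uncorrelated and of degree two. By (2), $\|G_{I,I^c}\|_F^2\le n$. Summing over the columns, the projected error of $\hat Y_I$ has mean square at most $(\kappa n+\nu^2pr)/M$.

At level $\ell+1$, the mean is $Y_I+Z_I$. Siblings now share a sign, so the mean square error is at most $(2\kappa n+\nu^2pr)/M$. The two errors are independent, and (F1) gives (4).

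Finally, $G_{II}u_I$ cancels in $\hat F_I-\hat Y_I$. Without noise, all remaining terms lie in $\operatorname{range}G_{I,I^c}$. ∎

## IV. Gain Testing with an Ensemble of Inputs

### A. The recursion for a known matrix

For $\mu>\|G_{II}\|^2$, define $R_I(\mu)=(\mu\,\mathrm{Id}-G_{II}^\top G_{II})^{-1}$. For $K=I\cup I'$, put
$$R_K^0=R_I\oplus R_{I'},\qquad \Delta_K=G_{KK}^\top G_{KK}-\big(G_{II}^\top G_{II}\oplus G_{I'I'}^\top G_{I'I'}\big).$$
With $W=R_K^0(\mu)^{1/2}$, we have $\mathrm{Id}-W\Delta_KW=W(\mu\,\mathrm{Id}-G_{KK}^\top G_{KK})W$. Therefore
$$\|G_{KK}\|^2<\mu\iff W\Delta_KW\prec\mathrm{Id},\quad\text{and then}\quad R_K(\mu)=W(\mathrm{Id}-W\Delta_KW)^{-1}W.\tag{5}$$

Relative errors in $R_I$ can be moved into $\mu$. For $\theta\ge1$, comparing inverses gives
$$R_I(\theta\mu)\preceq\theta^{-1}R_I(\mu),\qquad\theta R_I(\mu)\preceq R_I(\mu/\theta),\tag{6}$$
whenever the terms are defined.

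The recursion involves only a few directions. Let
$$V_I=\operatorname{range}G_{I^c,I}^\top+G_{II}^\top\operatorname{range}G_{I,I^c}\subset\mathbb R^I.$$
Then $\dim V_I\le2n$, and
$$V_K\subset V_I\oplus V_{I'},\qquad\operatorname{range}\Delta_K\subset V_I\oplus V_{I'}.\tag{7}$$
To check this, restrict three kinds of vectors to $I$:

- $G_{K^c,K}^\top x$ restricts to $G_{K^c,I}^\top x$.
- $G_{KK}^\top G_{K,K^c}x$ restricts to $G_{II}^\top G_{I,K^c}x+G_{I'I}^\top G_{I',K^c}x$.
- $\Delta_Ku$ restricts to $G_{II}^\top G_{II'}u_{I'}+G_{I'I}^\top G_{I'K}u$.

All three restrictions lie in $V_I$, and the same argument applies to $I'$.

The next lemma shows that bounds on such a subspace survive the update (5), although $\Delta_K$ may be indefinite.

**Lemma 3.** *Let $\Delta$ be symmetric with range in a subspace $V$. Suppose that $\|U^\top a\|\le\|W^\top a\|$ for all $a\in V$, and that $W^\top\Delta W\prec\mathrm{Id}$. Then $U^\top\Delta U\prec\mathrm{Id}$, and for all $a\in V$,*
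$$a^\top U(\mathrm{Id}-U^\top\Delta U)^{-1}U^\top a\le a^\top W(\mathrm{Id}-W^\top\Delta W)^{-1}W^\top a.$$

*Proof.* The map $W^\top a\mapsto U^\top a$, $a\in V$, is well defined and extends to a contraction $Q^\top$. Thus $U^\top\Delta U=Q^\top W^\top\Delta WQ\prec\mathrm{Id}$. The left side of the claimed inequality equals
$$\sup_\zeta\ \big[\,2a^\top WQ\zeta+(Q\zeta)^\top W^\top\Delta W(Q\zeta)-\|\zeta\|^2\,\big].$$
Replace $\|\zeta\|$ by the smaller $\|Q\zeta\|$, and let $Q\zeta$ range over the whole space. This gives the right side. ∎

### B. The recursion from experiments

Set
$$\tau=\frac{\epsilon}{4h},\quad\delta=\frac{\tau}{12h},\quad\kappa=\tau^{-2},\quad\eta=\frac{\delta}{12\kappa n},\quad m=\Big\lceil\frac{8(q+10n+6)}{\delta^2}\Big\rceil.\tag{8}$$
To suppress noise, the test uses orthogonal projectors $\Pi_I$ on $\mathbb R^I$, fixed beforehand. For some $r\ge n$ and all intervals of level below $h$, they must satisfy
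$$\operatorname{rank}\Pi_I\le r,\qquad\|(\mathrm{Id}-\Pi_I)G_{II'}\|\le\eta.\tag{9}$$
They are constructed in Section IV-C.

**Test$(\gamma)$.** Start with $U\in\mathbb R^{T\times m}$ having every row equal to $\gamma^{-1}[1\ 0\ \cdots\ 0]$. For $\ell=0,\dots,h-1$:

1. In each sibling pair of level $\ell$, multiply one of the two blocks of $U$ on the right by a fresh Haar orthogonal matrix.
2. Run Probe$(\ell,U)$. For each parent $K$, sum over its two children to form
$$\hat S_K=\sum_{I}\big(\hat Z_I^\top\Pi_I\hat Z_I+\hat Z_I^\top\Pi_I\hat Y_I+\hat Y_I^\top\Pi_I\hat Z_I\big).\tag{10}$$
3. Reject if some $\mathrm{Id}-\hat S_K$ is not positive definite. Otherwise replace each $U_K$ by $U_K(\mathrm{Id}-\hat S_K)^{-1/2}$.

Accept if no level rejects.

Let $g_\ell$ be the maximum of $\|G_{II}\|$ over level $\ell$. Then $0=g_0\le\dots\le g_h=\|G\|$. Call $\gamma\in[2\tau,1]$ *regular* if $|\gamma-g_\ell|\ge\tau$ for every $\ell$.

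**Lemma 4.** *Suppose that (9) holds, that $M\ge(90\Lambda\kappa r/\delta)^2$, and that $\gamma$ is regular. On an intersection of $O(hT^2)$ typical events, Test$(\gamma)$ accepts if and only if $\|G\|<\gamma$.*

*Proof.* Let $\theta=(1+\delta)/(1-\delta)$ and $\mu_i=\gamma^2\theta^i$. Since $\theta^h\le e^{3\delta h}\le1+\tau/2$, we have $|\mu_i-\gamma^2|\le\tau\gamma/2$ for $|i|\le h$. Regularity gives $|g_\ell^2-\gamma^2|\ge\tau\gamma$. Hence
$$g_\ell<\gamma\ \Rightarrow\ g_\ell^2\le\mu_{-h}-\tau^2,\qquad g_\ell>\gamma\ \Rightarrow\ g_\ell^2>\mu_h.\tag{11}$$

Let $\Theta_I$ be the orthogonal projector onto the range of $(\mathrm{Id}-\Pi_I)G_{II'}$. Its rank is at most $n$. Let $\Phi\subset\mathbb R^T$ consist of the coordinate vectors and the rows of all $\Pi_IG_{II}$ and $\Theta_IG_{II}$, extended by zero. This set is fixed before the test and has at most $(2h+1)T$ elements. For $\phi\in\Phi$, put $V_I^\phi=V_I+\operatorname{span}\phi_I$. These spaces have dimension at most $2n+1$ and also satisfy (7).

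We prove the following by induction. If $g_\ell<\gamma$, the test reaches level $\ell$ without rejecting, and for all intervals $I$ of that level,
$$a^\top R_I(\mu_\ell)a\le\|U_I^\top a\|^2\le a^\top R_I(\mu_{-\ell})a\qquad(a\in V_I^\phi,\ \phi\in\Phi).\tag{12}$$
For $\ell=0$, equality holds because the diagonal of $G$ is zero. Assume now that $\ell<h$, that $g_\ell<\gamma$, and that (12) holds.

*Rotation.* Step 1 preserves (12). Apply (F2) to the subspaces $U_I^\top V_I^\phi$ and $U_{I'}^\top V_{I'}^\phi$ before the rotation. By the choice of $m$, it is typical that afterwards, for every $a\in V:=V_I^\phi\oplus V_{I'}^\phi$, the value $\|U_K^\top a\|^2$ is within a factor $1\pm\delta$ of $\|U_I^\top a_I\|^2+\|U_{I'}^\top a_{I'}\|^2$. Together with (6), this gives, as quadratic forms on $V$,
$$R_K^0(\mu_{\ell+1})\preceq\frac{U_KU_K^\top}{1+\delta},\qquad\frac{U_KU_K^\top}{1-\delta}\preceq R_K^0(\mu_{-\ell-1}).\tag{13}$$

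*Measurement.* By (11) and (12), $\|U_I^\top a\|^2\le\kappa\|a\|^2$ on every $V_I^\phi$. The coordinate vectors give $\|U\|_F^2\le\kappa T$. For $I\ne L$, the rows of $G_{IL}$ lie in $V_L$, which gives (3). Applying the same bound row by row yields
$$\|Z_I\|_F,\ \|\Theta_IY_I\|_F\le\sqrt{\kappa n},\qquad\|\Pi_IY_I\|_F\le\sqrt{\kappa r},\qquad\|(\mathrm{Id}-\Pi_I)Z_I\|_F\le\eta\sqrt{\kappa n}.$$

The matrix (10) estimates
$$S_K=U_K^\top\Delta_KU_K=\sum_I\big(Z_I^\top Z_I+Z_I^\top Y_I+Y_I^\top Z_I\big).$$
The columns of $(\mathrm{Id}-\Pi_I)Z_I$ lie in the range of $\Theta_I$. Inserting $\Pi_I$ therefore changes each of these six products by at most $\kappa n\eta$.

By Lemma 2, each projected factor is measured with error at most $\Lambda\sqrt{6\kappa r/M}\le\sqrt{\kappa r}$. This changes each product by at most a further $3\sqrt6\,\Lambda\kappa r/\sqrt M$. Thus
$$\|\hat S_K-S_K\|\le6\kappa n\eta+45\Lambda\kappa r/\sqrt M\le\delta,$$
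and so
$$(1-\delta)\mathrm{Id}-S_K\preceq\mathrm{Id}-\hat S_K\preceq(1+\delta)\mathrm{Id}-S_K.\tag{14}$$

*Update.* Suppose that $\mathrm{Id}-\hat S_K\succ0$. Then $S_K/(1+\delta)\prec\mathrm{Id}$ by (14). Apply Lemma 3 to the first inequality of (13), and use (5) and (14). We obtain $\|G_{KK}\|^2<\mu_{\ell+1}$ and, for $a\in V$,
$$a^\top R_K(\mu_{\ell+1})a\le a^\top U_K\big((1+\delta)\mathrm{Id}-S_K\big)^{-1}U_K^\top a\le a^\top U_K(\mathrm{Id}-\hat S_K)^{-1}U_K^\top a.$$
If $g_{\ell+1}>\gamma$, the norm bound contradicts (11) for some $K$, so the test rejects.

If $g_{\ell+1}<\gamma$, then $\|G_{KK}\|^2<\mu_{-\ell-1}$ for every $K$. Apply (5) and Lemma 3 to the second inequality of (13). We obtain $(1-\delta)\mathrm{Id}-S_K\succ0$, so this level does not reject. Moreover, for $a\in V$,
$$a^\top U_K(\mathrm{Id}-\hat S_K)^{-1}U_K^\top a\le a^\top U_K\big((1-\delta)\mathrm{Id}-S_K\big)^{-1}U_K^\top a\le a^\top R_K(\mu_{-\ell-1})a.$$
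Since $V_K^\phi\subset V$, the last two displays are (12) for the updated ensemble.

The test therefore accepts if $g_h<\gamma$. Otherwise it rejects when forming the first level with $g_\ell>\gamma$. The argument used $O(hT^2)$ rotation events and $O(T)$ measurement events. ∎

**Remark 1.** If $\nu=0$, no projectors need to be constructed. The projector onto $\operatorname{range}G_{I,I^c}$ satisfies (9) with $r=n$. By Lemma 2, it gives the same matrix (10) as $\Pi_I=\mathrm{Id}$.

### C. Output subspaces from noisy data

The projectors come from a power iteration in which an input-output correlation replaces the adjoint. The error of this correlation can be much larger than its mean. However, it is spread over all directions, and the next multiplication by a low-rank block removes most of it.

Treat each level $\ell<h$ separately, and all its intervals in parallel. Start with $\Pi_I=0$ and run $6q\lceil65n/\eta^4\rceil$ rounds. A round draws $v$ uniformly from $\{\pm1\}^T$ and repeats the following two steps $q$ times.

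1. Run Probe$(\ell,v)$. Put $x_I=(\mathrm{Id}-\Pi_I)\hat Z_I$ and $z_I=x_I/\|x_I\|$, with $z_I=0$ if $x_I=0$.
2. Query $M$ fresh uniform sign vectors $u^i$, with answers $y^i$. Put $v_{I'}=M^{-1}\sum_iu^i_{I'}\langle z_I,y^i_I\rangle$.

At the end of the round, add its $q$ vectors $z_I$ to the range of $\Pi_I$. The final ranks are at most
$$r=6q^2\lceil65n/\eta^4\rceil.\tag{15}$$

**Lemma 5.** *Let $X=1024\Lambda^4n/\eta^3$ and $M\ge X^2+X\nu\sqrt T$. On an intersection of $O(hrT^2)$ typical events, the final projectors satisfy (9).*

*Proof.* Put $\beta=8\Lambda^2\sqrt{n/M}$ and $\chi=1+\nu\sqrt{T/M}$. The choice of $M$ gives
$$8\beta^2\sqrt M\,\chi\le\eta^3,\qquad\text{and hence}\qquad\beta\chi\le\eta^2/8.\tag{16}$$

Condition on the vectors $z_I$. In step 2, the vector $v_{I'}$ is a polynomial of degree two with mean $G_{II'}^\top z_I$, which has norm at most one. Its covariance is at most $(4/M)\mathrm{Id}$, because
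$$\mathbb E\big[\langle a,u_{I'}\rangle^2\langle z_I,y_I\rangle^2\big]\le(3+\nu^2)\|a\|^2.$$
By (F1), this $v$ typically satisfies the hypotheses of Lemma 2, with $5\Lambda^2$ in place of $\kappa$ and with $p=\Lambda^2(2^{-\ell}+4/M)$. The initial sign vector of a round typically satisfies them with $5\Lambda^2$ and $p=1$.

Fix $I$ and a round. Write $H=(\mathrm{Id}-\Pi_I)G_{II'}$, and suppose that $s=\|H\|>\eta$. Let $c,b$ be unit singular vectors with $H^\top c=sb$ and $Hb=sc$. Denote the iterates on $I$ by $x^i$ and $z^i$. Note that $G_{II'}^\top z^i=H^\top z^i$.

By (F1), typically $\|Hv_{I'}\|\le\Lambda\sqrt n$ for the initial $v$, and $\|H(v_{I'}-H^\top z^i)\|\le2\Lambda\sqrt{n/M}$ for the later ones. Combine these bounds with (4), used with $\Pi=cc^\top$ and with $\Pi=\mathrm{Id}$. For the initial $v$, this gives
$$|\langle c,x^1\rangle-s\langle b,v_{I'}\rangle|\le\beta,\qquad\|x^1\|\le\beta\sqrt M\,\chi.\tag{17}$$
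For the later iterates, it gives
$$x^{i+1}=HH^\top z^i+\xi^i,\qquad|\langle c,\xi^i\rangle|\le\beta,\qquad\|\xi^i\|\le\beta\chi.\tag{18}$$

Call the round *successful* if its initial vector satisfies $|\langle b,v_{I'}\rangle|\ge1/2$. By the Paley–Zygmund inequality, this has conditional probability at least $3/16$. Put $a_i=|\langle c,z^i\rangle|$. In a successful round, (16) and (17) give
$$a_1\ge\frac{\eta}{4\beta\sqrt M\chi}\ge\max\Big\{\frac{2\beta}{\eta^2},\ \frac{\eta}{64\Lambda^2\sqrt{nT}}\Big\}.$$
The last term exceeds $2^{1-q}$ when $C_0$ is large enough.

Suppose that $a_i\ge2\beta/\eta^2$ and $\|H^\top z^i\|<\eta^2/8$. Then (18) gives $\|x^{i+1}\|\le\eta^2/4$ and $|\langle c,x^{i+1}\rangle|\ge\eta^2a_i/2$. Thus $a_{i+1}\ge2a_i$. Since $a_q\le1$, some iterate must have $\|H^\top z^i\|\ge\eta^2/8$. Adding it to the range of $\Pi_I$ lowers $\|H\|_F^2$ by at least $\eta^4/64$.

The norms of $H$ never increase, and initially $\|H\|_F^2\le n$. Since $(13/16)^{6q}\le e^{-q}$, each group of $6q$ rounds typically either ends with $\|H\|\le\eta$ or contains a successful round. If $\|H\|>\eta$ at the end, the total decrease would be at least $65n/64$, which is impossible. Each of the $hr$ iterations used $O(T^2)$ typical events. ∎

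## V. Algorithm & Sample Complexity Analysis

**Algorithm 1: Gain estimation of LTP systems with periodic inputs.** Run the following steps at all frequencies $0\le\omega_k\le\pi$ in parallel, within the same experiments.

1. Set the parameters (8).
2. If $\sigma=0$, put $r=n$, $M=\lceil(90\Lambda\kappa r/\delta)^2\rceil$ and $\Pi_I=\mathrm{Id}$.
3. If $\sigma>0$, take $r$ from (15) and the least integer $M$ allowed by Lemmas 4 and 5. Construct the projectors as in Section IV-C.
4. Run Test$(\gamma)$ for every multiple $\gamma$ of $2\tau$ in $(0,1]$.
5. Return the largest rejected value as $\hat\gamma_k$, or zero if none is rejected. Copy it to the conjugate frequency.

The number of arithmetic operations is polynomial in $N$, $T$ and the number of experiments.

**Theorem 1.** *Let $D=P(n_u+n_y)$, $\bar\sigma^2=\sigma^2(1+n_y/n_u)$ and $\lambda=\log(n_xND/(\epsilon\alpha))$. Under the assumptions of Section II, Algorithm 1 achieves*
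$$\max_k\big|\hat\gamma_k-\|G(e^{j\omega_k})\|\big|\le\epsilon$$
*with probability at least $1-\alpha$. For an absolute constant $C$, its number of experiments satisfies*
$$J\le\Big(\frac{n_x\lambda}{\epsilon}\Big)^{C}\Big(1+(\bar\sigma+\bar\sigma^2)\sqrt D\Big).\tag{19}$$
*If $\sigma=0$, then $J\le Cn_x^3\epsilon^{-9}\lambda^{17}$.*

*Proof.* Over all frequencies and tests, Lemmas 4 and 5 use $O(NhT^2(r+1/\tau))$ typical events. This number is bounded by a fixed polynomial in $n,N,T,q$ and $1/\epsilon$. For large $C_0$, all the events therefore hold with probability at least $1-\alpha$. Then Lemma 4 applies to every regular grid point, through Lemma 5 if $\sigma>0$ and through Remark 1 if $\sigma=0$.

Fix a frequency. Every grid point $\gamma\ge\gamma_k+\tau$ is regular and is accepted. Hence $\hat\gamma_k\le\gamma_k+\epsilon$.

If $\gamma_k\le\epsilon$, the lower bound is trivial. Otherwise $[\gamma_k-\epsilon,\gamma_k)$ contains $2h$ grid points. Each of $g_1,\dots,g_h$ is at distance less than $\tau$ from at most one of them, and $g_0=0$ from none. One of these points is therefore regular and is rejected. Hence $\hat\gamma_k\ge\gamma_k-\epsilon$.

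The projectors take at most $3hrM$ queries, and the tests take at most $hmM/\tau$. We have $h,q=O(\lambda)$. For $\sigma=0$,
$$M=O(n^2\lambda^{10}\epsilon^{-6}),\qquad m=O(n\lambda^5\epsilon^{-2}),\qquad h/\tau=O(\lambda^2\epsilon^{-1}),$$
and their product gives the last claim.

For $\sigma>0$, the quantities $r$, $m$, $1/\tau$ and $M/(1+\nu\sqrt T)$ are bounded by fixed powers of $n_x\lambda/\epsilon$. Each query takes $\lceil4\bar\sigma^2\rceil$ experiments, and $T\le4D$. This gives (19). ∎

**Remark 2 (induced gain).** The induced $\ell_2$ gain of (1) is $\sup_\omega\|G(e^{j\omega})\|$. Suppose that $G(z)=\sum_sG_sz^{-s}$ satisfies $\sum_ss\|G_s\|\le L_0$. Then $\|G(e^{j\omega})\|$ is $L_0$-Lipschitz in $\omega$. With $N\ge\pi L_0/\epsilon$, the value $\max_k\hat\gamma_k$ is within $2\epsilon$ of the induced gain. The length of an experiment grows with $N$, but their number depends on $N$ only through $\lambda$.

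**Remark 3 (model validation).** Let $G^{\rm nom}$ be a known stable model of the form (1), of order $n_0$, with gain at most one on the grid. Subtracting its simulated output gives experiments on $(G-G^{\rm nom})/2$. Theorem 1, with order $n_x+n_0$, then gives the size of the model error at every grid frequency within $2\epsilon$.

## VI. Worst-Case Examples

One family of single-input single-output systems gives all the lower bounds. Let $P\ge2$ and $d=\lfloor P/2\rfloor\ge P/3$. Take unit vectors $c$ and $b$ supported on the first and last $d$ samples of a period, respectively. Let $f(z)=\mathsf C(z\,\mathrm{Id}-\mathsf A)^{-1}\mathsf B$ be a scalar filter with stable $\mathsf A$. Set $C_t=c_t\mathsf C$, $B_t=b_t\mathsf B$, $A_{d-1}=\mathsf A$, and $A_t=\mathrm{Id}$ at the other times. The lifted transfer matrix is
$$G(z)=f(z)\,cb^\top.\tag{20}$$

Parts (b) and (c) below use the truncated second-moment method; see [20] for its use with adaptive queries.

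**Theorem 2.** *Let $n_u=n_y=1$ and $P\ge2$. Consider any procedure that uses $J$ experiments and succeeds with probability at least $3/4$ on every system of Section II.*

*(a) If $n_x\ge1$ and it estimates the matrix $G(1)$ within $1/2$ in spectral norm, then $JN\ge P/8$, even when $\sigma=0$.*

*(b) If $n_x\ge2$ and it estimates $\max_k\gamma_k$ within $1/3$, then $J\ge\sigma^2\sqrt P/700$.*

*(c) If $n_x\ge1$, it estimates $\max_k\gamma_k$ within $1/3$, and its $JNP$ input samples are i.i.d. uniform signs or standard Gaussians, then $JN\ge\min(1,\sigma^4)P/1000$. For Gaussian inputs, the power limit is understood in the mean.*

*Proof.* (a) Noise can be simulated, so let $\sigma=0$. Take $f(z)=1/z$, fix $c$, and draw $b$ uniformly from the unit sphere of $\mathbb R^d$. An estimate $\hat G$ of $G(1)$ gives an equally accurate estimate $\hat G^\top c$ of $b$.

The data consist of $JN$ inner products with $b$. We may assume that $JN<d$. By orthogonalizing and adding queries if necessary, we may also assume that there are exactly $JN$ orthonormal query directions.

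After each query, the unobserved component $b_\perp$ is conditionally uniform on a sphere in the orthogonal complement of the directions queried so far. Thus at the end $\mathbb E\|b_\perp\|^2=1-JN/d$. Markov's inequality gives $\mathbb P(\|b_\perp\|\le1/2)\le4JN/(3d)$.

Given the data, $b_\perp$ is symmetrically distributed. If $\|b_\perp\|>1/2$, an estimate can be accurate for at most one of its two signs. The success probability is therefore at most $1/2+2JN/(3d)$. This forces $JN\ge3d/8\ge P/8$.

In (b) and (c), let $\sigma>0$, and let $b$ and $c$ have independent uniform entries $\pm d^{-1/2}$ on their supports. Write $\mathbb P_0$ for the law of the data, including the procedure's random choices, under the zero system. The alternatives below have $\max_k\gamma_k=1$. Their mixture must therefore have total variation distance at least $1/2$ from $\mathbb P_0$. In terms of its likelihood ratio $\mathcal L$,
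$$\mathbb E_0(1-\mathcal L)_+\ge1/2.\tag{21}$$

(b) Draw $k$ uniformly from $\{0,\dots,N-1\}$. Let $f$ be a real multiple of $[(z-\rho e^{j\omega_k})(z-\rho e^{-j\omega_k})]^{-1}$, scaled so that $|f(e^{j\omega_k})|=1$. Choose $\rho<1$ so close to one that $|f(e^{j\omega_l})|^2\le1/N$ for $l\not\equiv\pm k\pmod N$. Then $\mathbb E_k|f(e^{j\omega_l})|^2\le3/N$ for every $l$.

After division by $\sigma$, the informative outputs of experiment $i$ form a matrix $\mathcal Y_i=cs_i^\top+\mathcal W_i$ with standard Gaussian noise. The vector $s_i\in\mathbb R^N$ is determined by the input and by $(b,k)$. For any fixed admissible input, Parseval's identity gives
$$\mathbb E_{b,k}\|s_i\|^2\le\frac3N\cdot\frac{NP}{d\sigma^2}\le\frac9{\sigma^2}.$$

Fix $(b,k)$ and put $E=\sqrt d/10$. Let $\bar s_i=s_i$ if $\sum_{l\le i}\|s_l\|^2\le E$, and $\bar s_i=0$ otherwise. This vector is determined before experiment $i$. For any vector $x$, the variable
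$$\bar{\mathcal L}_x=\exp\sum_i\big(x^\top\mathcal Y_i\bar s_i-\tfrac12\|x\|^2\|\bar s_i\|^2\big)$$
thus has mean one under $\mathbb P_0$. For an independent copy $c'$ of $c$,
$$\bar{\mathcal L}_c\bar{\mathcal L}_{c'}=\bar{\mathcal L}_{c+c'}\exp\Big(\langle c,c'\rangle\sum_i\|\bar s_i\|^2\Big).$$
The inner product $\langle c,c'\rangle$ is a mean of $d$ independent signs. With $\bar{\mathcal L}=\mathbb E_c\bar{\mathcal L}_c$, Jensen's inequality gives
$$\mathbb E_0\bar{\mathcal L}^2\le\mathbb Ee^{E|\langle c,c'\rangle|}\le(2\sqrt e)^{1/10}<5/4.$$
Hence $\mathbb E_0(1-\bar{\mathcal L})_+=\frac12\mathbb E_0|1-\bar{\mathcal L}|\le1/4$.

The true likelihood ratio for $(b,k)$ equals $\bar{\mathcal L}$ unless $\sum_i\|s_i\|^2>E$. Under $\mathbb P_0$, the inputs are independent of $(b,k)$. Averaging over $(b,k)$ and using convexity and Markov's inequality, (21) gives
$$\frac12\le\frac14+\frac{90J}{\sigma^2\sqrt d}.$$
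Thus $J\ge\sigma^2\sqrt d/360\ge\sigma^2\sqrt P/700$.

(c) Take $f(z)=1/z$ and assume that $JN\le d$, since otherwise there is nothing to prove. Let $\mathcal U\in\mathbb R^{d\times JN}$ collect the input samples on the support of $b$, and put $\Xi=\mathcal U\mathcal U^\top/\sigma^2$. Let $\mathcal L_b$ be the likelihood ratio averaged over $c$. Then
$$\mathbb E_0[\mathcal L_b\mathcal L_{b'}\mid\mathcal U]=\mathbb E_{c,c'}e^{\langle c,c'\rangle b^\top\Xi b'}\le e^{(b^\top\Xi b')^2/(2d)}.$$
Given $b$ and $\mathcal U$, the variable $b^\top\Xi b'$ is sub-Gaussian with variance proxy $\|\Xi b\|^2/d$. On the event $\mathcal A=\{\|\Xi b\|^2\le d^2/5\}$, the average of the right side over $b'$ is therefore at most $(4/5)^{-1/2}<1.12$.

Put $\tilde{\mathcal L}=\mathbb E_b[\mathcal L_b1_{\mathcal A}]\le\mathcal L$ and $p_0=\mathbb P(\mathcal A^c)$. Then $\mathbb E_0(1-\tilde{\mathcal L})^2\le0.12+2p_0$, so (21) forces $p_0\ge1/16$. For both input laws, $\mathbb E\|\mathcal U^\top\mathcal U\|_F^2\le3JNd^2+(JN)^2d$. Hence
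$$p_0\le\frac{5\,\mathbb E\|\Xi\|_F^2}{d^3}\le\frac{20JN}{\sigma^4d}.$$
This gives $JN\ge\sigma^4d/320\ge\sigma^4P/1000$. ∎

## VII. Conclusions

For stable LTP systems with known period and known bounds on order and gain, the gain of the lifted frequency response can be measured from too few experiments to identify the response itself. With the other parameters fixed, sequentially designed periodic inputs need polylogarithmically many experiments without noise. With white Gaussian noise they need $\sqrt P$, up to logarithmic factors. Worst-case identification needs $\Omega(P)$ in both settings.

For single-input single-output systems with $\sigma\ge1$ and order bound at least two, the upper and lower bounds agree on $\sigma^2\sqrt P$ up to a polynomial in $n_x\lambda/\epsilon$. For vanishing noise, a gap between $\sigma^2\sqrt P$ and $\sigma\sqrt P$ remains. The optimal dependence on order and accuracy is also open. No simulations are reported, and no advantage at moderate periods is claimed.
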